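# Inertial Acceleration for Strongly Monotone Potential Equilibrium Problems with an Unknown Diagonal Metric: Possible for Affine Operators, Impossible for Nonlinear Operators in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider equilibrium problems governed by an operator that is strongly monotone and Lipschitz continuous on $\mathbb R^N$. Every coordinate may have its own stepsize, but the best stepsizes are unknown. Let $\kappa^*$ be the smallest condition number over all diagonal metrics. For an affine operator with matrix $A$, a randomized algorithm that knows no constants finds a nearly optimal metric with $\sqrt{\kappa^*}$ products by $A$ and $A^T$, up to logarithmic factors. The best earlier bound that we know, for symmetric $A$, was $(\kappa^*)^{3/2}$. Affine potential problems are therefore solved at the fully accelerated rate, after a setup of this cost. For nonlinear potential problems with $\kappa^*\le\kappa$, we prove that every randomized first-order method needs $\Omega(\kappa\ln(1/\varepsilon))$ evaluations to reach a small relative accuracy $\varepsilon$, in a dimension polynomial in $\kappa/\varepsilon$. An inertial method that is given $\kappa$ and a bound on the Euclidean condition number matches this up to logarithmic factors.

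**Keywords:** equilibrium problem; inertial method; Lipschitz-type constants; diagonal preconditioning; oracle complexity; variational inequality

## 1. Introduction

Suppose that $C\subset\mathbb R^N$ is nonempty, closed and convex, $g:\mathbb R^N\to\mathbb R$ is convex, and $G:\mathbb R^N\to\mathbb R^N$. We study the equilibrium problem [1]

$$\text{find } u^*\in C \text{ with } f(u^*,v)\ge0 \text{ for all } v\in C,\qquad f(u,v)=\langle G(u),v-u\rangle+g(v)-g(u). \tag{1}$$

Variational inequalities correspond to $g=0$. The Nash–Cournot bifunction $\langle Pu+Qv+q,v-u\rangle$, with $Q$ symmetric and positive semidefinite, corresponds to $G(u)=(P-Q)u$ and $g(v)=\langle Qv+q,v\rangle$. We call (1) a *potential* problem if $G=\nabla\varphi$.

Extragradient methods for (1) grew out of the auxiliary problem principle [2,3]. Their basic operation is

$$T_\xi(v,w)=\arg\min_{y\in C}\Big\{\xi f(v,y)+\tfrac12\|w-y\|_M^2\Big\},\qquad \|h\|_M^2=\langle Mh,h\rangle, \tag{2}$$

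usually with $M=I$. Hieu [4] used vanishing stepsizes to avoid knowledge of the constants of $f$. Rehman et al. [5] added an inertial term in the spirit of Polyak [6], proved strong convergence for strongly pseudomonotone bifunctions, and observed a speed-up on a Nash–Cournot model. This raises the question of whether the full benefit of inertia is available without knowing the constants.

A single unknown scale can be handled adaptively; see [7,8] for recent results. In a market, however, every firm has its own scale and could use its own stepsize. This means choosing a diagonal matrix $M$ in (2), so there are $N$ unknown constants. Let $\kappa^*$ be the condition number in the best such metric. If that metric is known, inertia solves potential problems in $O(\sqrt{\kappa^*}\ln(1/\varepsilon))$ steps, the classical optimal order [9,10].

For symmetric matrices, finding this metric is the problem of optimal diagonal preconditioning [11], which can be written as a semidefinite program [12]. Jambulapati et al. [13] solved it with $\tilde O((\kappa^*)^{3/2})$ matrix-vector products, where $\tilde O$ hides logarithmic factors. They also showed that Jacobi scaling gives a condition number of at most $(\kappa^*)^2$, and that this order is sharp. For nonlinear convex potentials, Kunstner et al. [14] obtained the rate $O(\sqrt N\kappa^*\ln(1/\varepsilon))$, and Gao et al. [15] obtained $O(\kappa^*\ln(1/\varepsilon))$ asymptotically as $\varepsilon\to0$.

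This article answers the question for potential problems, up to logarithmic factors.

- For affine $G$, a nearly optimal metric can be found with $\tilde O(\sqrt{\kappa^*})$ products by the matrix and its transpose (Theorem 1). Symmetry is not needed.
- For nonlinear $G$, given bounds $\kappa\ge\kappa^*$ and on the Euclidean condition number, $\tilde O(\kappa)$ evaluations give a metric with condition number $O(\kappa^2)$. Inertia then solves potential problems in $O(\kappa\ln(1/\varepsilon))$ steps (Theorem 2).
- In dimension polynomial in $\kappa/\varepsilon$, no randomized first-order method improves on the order $\kappa\ln(1/\varepsilon)$ (Theorem 3).

Thus, in the nonlinear case, ignorance of the metric costs as much as inertia gains. The upper bounds use randomization, exact arithmetic and strong monotonicity on all of $\mathbb R^N$. The lower bound also applies to the larger, strongly pseudomonotone class of [5].

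Section 2 collects the tools. Sections 3 and 4 treat affine and nonlinear operators, and Section 5 constructs the worst-case example.

## 2. Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|X\|_p$ for the Schatten norm of a matrix, and $a_+=\max\{a,0\}$.

**Definition 1.** Let $M$ be a positive diagonal matrix. We say that $G$ has constants $(\gamma,L)$ in the metric $M$ if, for all $u,v,h\in\mathbb R^N$,

$$\langle G(u)-G(v),u-v\rangle\ge\gamma\|u-v\|_M^2,\qquad |\langle G(u)-G(v),h\rangle|\le L\|u-v\|_M\|h\|_M,$$

where $\gamma>0$. The least possible ratio $L/\gamma$ is denoted by $\kappa_M$, and $\kappa^*=\inf_M\kappa_M$.

**Remark 1.** In the norm $\|\cdot\|_M$, the bifunction $f$ is then $\gamma$-strongly monotone, hence strongly pseudomonotone. It satisfies the Lipschitz-type condition with $c_1=c_2=L/2$, because $f(u,w)-f(u,v)-f(v,w)=\langle G(u)-G(v),w-v\rangle$.

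For a potential problem, put $\operatorname{gap}(u)=(\varphi+g)(u)-\min_C(\varphi+g)$.

**Lemma 1.** *Let $G$ have constants $(\gamma,L)$ in the metric $M$. Let $K=L/\gamma$ and $u_{-1}=u_0\in C$.*

*(i) For $\xi=1/(2L)$, the iteration $v_n=T_\xi(u_n,u_n)$, $u_{n+1}=T_\xi(v_n,u_n)$ satisfies $\|u_{n+1}-u^*\|_M^2\le(1-\frac1{3K})\|u_n-u^*\|_M^2$.*

*(ii) Let $G=\nabla\varphi$ and $\theta=\frac{\sqrt K-1}{\sqrt K+1}$. The iteration $w_n=u_n+\theta(u_n-u_{n-1})$, $u_{n+1}=T_{1/L}(w_n,w_n)$ satisfies $\operatorname{gap}(u_n)\le2(1-K^{-1/2})^n\operatorname{gap}(u_0)$.*

Part (ii) is [16, Theorem 10.42]. For (i), Lemma 8 of [5] shows that the squared distance decreases by at least $\frac12\|u_n-v_n\|_M^2+K^{-1}\|v_n-u^*\|_M^2$, which is at least $\frac1{3K}\|u_n-u^*\|_M^2$.

**Lemma 2** ([17]). *If $F$ is $\ell$-Lipschitz and $s,s'$ are independent standard Gaussian vectors, then $\mathbb E(F(s)-F(s'))^4\le3(\pi\ell/2)^4$.*

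**Lemma 3.** *Let $\psi(b)=\max_p\{\langle p,b\rangle-\frac12\|p\|^2\}$, where $p$ ranges over probability vectors. Then $\psi$ is convex, $\nabla\psi$ is $1$-Lipschitz and takes values in the probability simplex, and*

$$\max_i b_i-\tfrac12\le\psi(b)\le\max_i b_i.$$

*An argument smaller than $\max_i b_i-1$ can be deleted without changing $\psi$ near $b$.*

**Proof.** The gradient is the projection of $b$ onto the simplex. Its entries are $(b_i-\vartheta)_+$ for some $\vartheta\ge\max_i b_i-1$. □

Given points $x$ and $x+h$, we write $\Delta F=F(x+h)-F(x)$ and $D[F]=\Delta F-\langle\nabla F(x),h\rangle$. We will use the identities

$$D[\Psi(F_1,\dots,F_r)]=D_\Psi+\sum_j\partial_j\Psi\,D[F_j],\qquad D[F^2/2]=\tfrac12(\Delta F)^2+F\,D[F]. \tag{3}$$

Here $D_\Psi$ is the remainder of $\Psi$ between the two values of $(F_1,\dots,F_r)$, and the coefficients are evaluated at $x$.

## 3. Convergence Analysis of an Algorithm for Affine Problems

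**Assumption 1.** $G(u)=Au+b$, the matrix $S(A)=(A+A^T)/2$ is positive definite, and vectors can be multiplied by $A$ and $A^T$.

In the potential case $A=A^T$, so evaluations of $G$ supply these products.

For $z\in\mathbb R^N$ and a matrix $B$ with $S(B)\succ0$, put

$$Z=\operatorname{diag}(z),\qquad B_z=e^{-Z/2}Be^{-Z/2},\qquad \kappa(B)=\|B\|\,\|S(B)^{-1}\|,\qquad \kappa^*(B)=\inf_z\kappa(B_z).$$

Then $\kappa_M=\kappa(A_z)$ for $M=e^Z$, and $\kappa^*=\kappa^*(A)$.

Fix $\alpha\in(0,1]$, and let $p$ be the least multiple of $4$ with $p\ge20\ln(2N)/\alpha$. Define

$$F_B(z)=\ln\|B_z\|_p+\ln\|S(B_z)^{-1}\|_p,\qquad\text{so that}\quad 0\le F_B(z)-\ln\kappa(B_z)\le\alpha/10. \tag{4}$$

An *$\eta$-estimate* at $(B,z)$ is a triple $(\zeta,\ell,L)$ such that

$$\|\zeta-\nabla F_B(z)\|_1\le\eta,\qquad \ell\le\lambda_{\min}(S(B_z))\le2\ell,\qquad L/2\le\|B_z\|\le L. \tag{5}$$

---

**Algorithm 1** (Metric for an affine operator).

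**Initialization:** Compute $\lambda\in[\|A\|,2\|A\|]$. Set $z=0$, $\ell=\lambda$ and $L=2\lambda$.

**Step 1:** Replace $\lambda$ by $\lambda/2$. Set $B=A+\lambda I$, $K=4L/\ell$ and $\eta=\alpha/(40\ln K)$.

**Step 2:** Compute a new $\eta$-estimate $(\zeta,\ell,L)$ at $(B,z)$. If $\|\zeta\|_1>3\eta$, replace $z$ by $z-\frac{\eta}{2p}\operatorname{sign}(\zeta)$ and repeat Step 2.

**Step 3:** If $\lambda\max_ie^{-z_i}\le\alpha\ell/10$, return $M=e^Z$ and the constants $(0.9\ell,1.1L)$. Otherwise go to Step 1.

---

**Remark 2.** Convexity of scaled norms in logarithmic variables is classical [18]. Steepest descent in the maximum norm [19] and random estimation of diagonals [20] are also known, and a homotopy in $\lambda$ is used in [13]. The gain here comes from using the current metric to apply the *inverse* of $S(B_z)$. With this inverse available, only polylogarithmically many descent steps are needed.

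**Lemma 4.** *For a square matrix $X\ne0$ and $H=\operatorname{diag}(h)$, the function $g_X(h)=\ln\|e^{H/2}Xe^{H/2}\|_p$ is convex. Its gradient at $0$ is the probability vector*

$$\pi(X)=\frac{\operatorname{diag}\big((X^TX)^{p/2}+(XX^T)^{p/2}\big)}{2\|X\|_p^p}.$$

*If $\|h\|_\infty\le1/p$, then $g_X(h)\le g_X(0)+\langle\pi(X),h\rangle+p\|h\|_\infty^2$.*

**Proof.** The map $\omega\mapsto e^{\omega H/2}Xe^{\omega H/2}$ is entire, and its Schatten norm depends only on $\operatorname{Re}\omega$. The three-lines theorem gives convexity along lines through $0$. Rescaling $X$ gives it along all lines.

Expand $e^{pg_X(h)}=\operatorname{tr}(X^Te^HXe^H)^{p/2}$ in powers of $H$. The linear part is $p\langle\pi(X),h\rangle\|X\|_p^p$. By Hölder's inequality, the part of degree $k$ is at most $\|X\|_p^p(p\|h\|_\infty)^k/k!$ in absolute value. The claim follows from $e^a-1-a\le a^2$ on $[0,1]$ and $\ln(1+a)\le a$. □

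**Lemma 5.** *Let $S(B)\succ0$.*

*(i) $F_B$ is convex, $\nabla F_B(z)=\pi(S(B_z)^{-1})-\pi(B_z)$, and for $\|h\|_\infty\le1/p$,*

$$F_B(z+h)\le F_B(z)+\langle\nabla F_B(z),h\rangle+2p\|h\|_\infty^2.$$

*(ii) If $\kappa(B_z)\le K$, then $\ln\kappa(B_z)\le\ln\kappa^*(B)+\alpha/10+\|\nabla F_B(z)\|_1\ln K$.*

*(iii) $\kappa^*(A+\lambda I)\le\kappa^*(A)$ for every $\lambda\ge0$.*

**Proof.** Part (i) follows from Lemma 4, since $F_B(z+h)=g_{B_z}(-h)+g_{S(B_z)^{-1}}(h)$.

For (ii), take any $z'$ with $\kappa(B_{z'})\le K$. The diagonal entries $B_{ii}e^{-z_i}$ of $B_z$ are within a factor $K$ of each other, and the same holds for $z'$. Hence the entries of $z-z'$ lie in an interval of length $2\ln K$. The entries of $\nabla F_B(z)$ sum to zero, so

$$F_B(z)-F_B(z')\le\langle\nabla F_B(z),z-z'\rangle\le\|\nabla F_B(z)\|_1\ln K.$$

Apply (4) and take the infimum over $z'$.

For (iii), let $A$ have constants $(1/K,1)$ in the metric $M$. By the Cauchy–Schwarz inequality, $A+\lambda I$ has the same constants in the metric $M+\lambda I$. □

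**Lemma 6.** *Suppose that an interval $[a,b]\subset(0,\infty)$ containing the spectrum of $S=S(B_z)$ is known, and let $\eta\le1/10$. With probability at least $1-\delta'$, an $\eta$-estimate can be computed with*

$$O\big(\sqrt{b/a}\;p\,\eta^{-2}\ln(p/\eta)\ln(2N/\delta')\big)$$

*products by $B$ and $B^T$.*

**Proof.** Chebyshev approximation gives a polynomial $r$ of degree $O(\sqrt{b/a}\ln(p/\eta))$ with $|1-xr(x)|\le\eta/(40p)$ on $[a,b]$. Therefore $e^{-\eta/16}S^{-p}\preceq r(S)^p\preceq e^{\eta/16}S^{-p}$.

Let $Y$ be one of $r(S)^{p/2}$, $(B_z^TB_z)^{p/4}$ and $(B_zB_z^T)^{p/4}$. For a standard Gaussian vector $s$, the entry $(Ys)_i$ is centered Gaussian with variance $(YY^T)_{ii}$. By the chi-square tail bound, $O(\eta^{-2}\ln(2N/\delta'))$ samples estimate all these variances within a factor $e^{\eta/16}$, with probability at least $1-\delta'$.

After normalization, we obtain each of $\pi(B_z)$ and $\pi(S^{-1})$ with $\ell_1$ error at most $e^{\eta/4}-1\le\eta/2$. The $p$-th roots of the estimated traces give $\|B_z\|$ and $\|S^{-1}\|$ within a factor $1.1$, which yields $L$ and $\ell$. □

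The same sampling, without the inverse, provides the initial $\lambda$. We allow the $j$-th random estimate a failure probability of $\delta/(2j^2)$.

**Theorem 1.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and put $\mathcal L=\ln(eN\kappa(A)/(\alpha\delta))$. With probability at least $1-\delta$, Algorithm 1 stops after*

$$O\big(\sqrt{\kappa^*}\,\alpha^{-6}\mathcal L^{10}\big)$$

*products by $A$ and $A^T$, with $O(N)$ further operations per product. Its output satisfies $\kappa_M\le(1+\alpha)\kappa^*$. The returned constants are valid for $G$ in the metric $M$, and their ratio is at most $6\kappa^*$.*

**Proof.** We work on the event that no estimate fails. We claim that, on each entry to Step 1, the matrix $B=A+\lambda I$ satisfies $\kappa(B_z)\le2\kappa^*$, and $\ell,L$ satisfy (5). This holds initially. Assume it holds on some entry. Then $K\le32\kappa^*$.

Since $\lambda e^{-Z}\preceq S(B_z)$, halving $\lambda$ divides $\lambda_{\min}(S(B_z))$ by at most $2$ and multiplies $\|B_z\|$ by at most $3/2$. A move in Step 2 changes both quantities by a factor smaller than $2$. Hence Lemma 6 always applies with the interval $[\ell/2,2L]$ from the preceding estimate. After Step 1 we also have

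$$F_B(z)\le\ln(3L/\ell)+0.1\le\ln K.$$

By Lemma 5(i), each move in Step 2 changes $F_B$ by at most

$$-\frac{\eta}{2p}(\|\zeta\|_1-\eta)+\frac{\eta^2}{2p}\le-\frac{\eta^2}{2p}.$$

Thus $\kappa(B_z)\le K$ throughout Step 2. As $F_B\ge0$, there are at most $2p\eta^{-2}\ln K$ moves. On leaving Step 2 we have $\|\nabla F_B(z)\|_1\le4\eta$, so Lemma 5(ii) and (iii) give

$$\kappa(B_z)\le e^{\alpha/5}\kappa^*. \tag{6}$$

This proves the claim.

At Step 3,

$$\ell\ge\frac{\max_i(B_z)_{ii}}{2\kappa(B_z)}\ge\frac{\lambda_{\min}(S(A))\max_ie^{-z_i}}{4\kappa^*}.$$

The test therefore succeeds once $\lambda\le\alpha\lambda_{\min}(S(A))/(40\kappa^*)$, which takes $O(\mathcal L)$ halvings. Each halving is followed by $O(\alpha^{-3}\mathcal L^4)$ estimates, and each estimate costs $O(\sqrt{\kappa^*}\alpha^{-3}\mathcal L^5)$ products.

At termination, $\|A_z-B_z\|\le\alpha\ell/10$. Hence the returned constants are valid, and (6) gives

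$$\kappa(A_z)\le\frac{1+\alpha/10}{1-\alpha/10}\,e^{\alpha/5}\kappa^*\le(1+\alpha)\kappa^*,\qquad \frac{1.1L}{0.9\ell}\le\frac{4.4}{0.9}\,e^{1/5}\kappa^*\le6\kappa^*.\qquad\square$$

**Corollary 1.** *Let Assumption 1 hold and run Algorithm 1 with $\alpha=1$. With probability at least $1-\delta$, the iterations of Lemma 1 then have the following properties.*

*(i) The extragradient method reduces $\|u_n-u^*\|_M^2$ by a factor $\varepsilon$ in $O(\kappa^*\ln(2/\varepsilon))$ steps.*

*(ii) If $A=A^T$, the inertial method reduces the gap by a factor $\varepsilon$ in $O(\sqrt{\kappa^*}\ln(2/\varepsilon))$ steps.*

If the diagonal of $A$ is available, a preliminary Jacobi scaling makes $\kappa(A)\le(\kappa^*)^2$. Indeed, constants $(1/K,1)$ in the metric $M$ imply $M_{ii}/K\le A_{ii}\le M_{ii}$. In particular, a symmetric positive definite linear system with $\operatorname{nnz}(A)$ nonzero entries can be solved to relative gap $\varepsilon$, with probability at least $1-\delta$, in

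$$O\Big(\operatorname{nnz}(A)\sqrt{\kappa^*}\,\big[\ln^{10}(eN\kappa^*/\delta)+\ln(1/\varepsilon)\big]\Big)$$

operations.

## 4. Application to Nonlinear Variational Inequality and Equilibrium Problems

**Assumption 2.** Numbers $\kappa$ and $\kappa_0$ are given such that $\kappa_I\le\kappa_0$, and $\kappa_M\le\kappa$ for some unknown $M=\operatorname{diag}(m)$.

We normalize $m$ so that $G$ has constants $(1/\kappa,1)$ in this metric. The next method is a nonlinear form of Jacobi scaling. Operations on vectors are componentwise.

---

**Algorithm 2** (Metric for a nonlinear operator).

**Initialization:** Set $\mu=(1,\dots,1)$, $T=\lceil320\kappa\rceil$, $R=1+\lceil\log_2\log_2(2\kappa_0)\rceil$ and $r=\lceil13\ln(2NR/\delta)\rceil$.

**Step 1:** Compute $r$ independent averages, each of $T$ independent copies of

$$X=\sqrt\mu\;s\;\big[G(s/\sqrt\mu)-G(s'/\sqrt\mu)\big],$$

where $s,s'$ are independent standard Gaussian vectors.

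**Step 2:** For each $i$, replace $\mu_i$ by the $\lceil r/4\rceil$-th largest of the $i$-th coordinates of these averages, if that number is positive.

Perform the two steps $R$ times and return $\operatorname{diag}(\mu)$.

---

**Theorem 2.** *Let Assumption 2 hold and let $\delta\in(0,1)$. Algorithm 2 uses $O(\kappa R\ln(2NR/\delta))$ evaluations of $G$. With probability at least $1-\delta$, the operator $G$ has constants $(1/(4\kappa),2\kappa)$ in the returned metric. In that event:*

*(i) the extragradient method reduces the squared distance to $u^*$ in this metric by a factor $\varepsilon$ in $O(\kappa^2\ln(2/\varepsilon))$ steps;*

*(ii) if $G=\nabla\varphi$, the inertial method reduces the gap by a factor $\varepsilon$ in $O(\kappa\ln(2/\varepsilon))$ steps.*

**Proof.** Consider one round. Let $\bar X$ be one of the averages, and put

$$v=\frac1{2\kappa}\,\max_j\frac{m_j}{\mu_j}\,\max_j\frac{\mu_j}{m_j}.$$

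Let $X_i'$ be obtained from $X_i$ by changing the sign of $s_i$. Then $X_i$ and $X_i'$ have the same distribution, and Definition 1 gives

$$2s_i^2m_i/\kappa\le X_i+X_i'\le2s_i^2m_i.$$

Thus $\mathbb EX_i\le m_i$. The average of $T$ copies of $s_i^2$ is at least $1/2$ with probability at least $1-8/T$. By symmetry,

$$\mathbb P\big(\bar X_i\ge m_i/(2\kappa)\big)\ge0.48.$$

The function $s\mapsto G_i(s/\sqrt\mu)$ has squared Lipschitz constant at most $m_i\max_j(m_j/\mu_j)$. Lemma 2 and the Cauchy–Schwarz inequality give $\mathbb EX_i^2\le16\kappa vm_i^2$. By Chebyshev's inequality,

$$\mathbb P\big(\bar X_i>(1+\sqrt v)m_i\big)\le0.05.$$

By Hoeffding's inequality, with probability at least $1-\delta$, the new value of $\mu_i$ lies in $[m_i/(2\kappa),(1+\sqrt v)m_i]$ for every $i$ and every round. Each round then replaces $v$ by at most $1+\sqrt v$.

The numbers $G_i(e_i)-G_i(0)$ lie in $[m_i/\kappa,m_i]$ and are within a factor $\kappa_0$ of each other. Hence $v\le\kappa_0$ initially. If $v\le4a$ with $a\ge1$, then $1+\sqrt v\le4\sqrt a$. Therefore $v\le8$ before the last round, and the output satisfies $m/(2\kappa)\le\mu\le4m$. This gives the stated constants, and Lemma 1 gives (i) and (ii). □

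## 5. A Worst-Case Example

We now take $C=\mathbb R^N$, $g=0$ and $G=\nabla\varphi$. A *first-order method* adaptively chooses points $x$, receives $\varphi(x)$ and $\nabla\varphi(x)$, and finally outputs a point. It may use randomness and unlimited computation. This covers every method that accesses $f$ through (2), with any rule for stepsizes, inertia and metrics.

**Theorem 3.** *There are absolute constants $c,\kappa_1>0$ with the following property. For $\kappa\ge\kappa_1$ and $0<\varepsilon\le10^{-3}$, there are $N\le(\kappa/\varepsilon)^{32}$ and a finite family of functions $\varphi:\mathbb R^N\to\mathbb R$ whose gradients satisfy Assumption 2 with $\kappa_0=\kappa^2$. For every first-order method making at most $c\kappa\ln(1/\varepsilon)$ queries, some member of the family makes its output $x$ satisfy*

$$\mathbb P\big(\operatorname{gap}(x)>\varepsilon\operatorname{gap}(0)\big)\ge\tfrac12.$$

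The outer structure is a smoothed maximum with hidden random directions, as in [10,21,22]. It forces a method to pass about $\sqrt\kappa\ln(1/\varepsilon)$ stages in order. The new ingredient lies inside a stage. A stage has about $\sqrt\kappa$ blocks of coordinates, an unknown minority of which are stiff. To pass it, a method must move most blocks farther than every stiff block. Each query exposes only a bounded number of stiff blocks on average.

### 5.1. Construction

Put

$$n=\lfloor\sqrt\kappa/2000\rfloor,\qquad E=\lfloor\log_{900}(1/\varepsilon)\rfloor,\qquad k=En,\qquad s_e=30^{-e},$$

$$\Gamma=k/s_E,\qquad d=\Gamma^{-10},\qquad \gamma=\frac1{1600n^2}.$$

We take $\kappa_1$, and hence $n$, sufficiently large. Note that $30n\le\Gamma\le n/\varepsilon$.

There are $k$ *stages*, grouped into $E$ *epochs*. Stage $j=(e-1)n+j'$, with $1\le j'\le n$, belongs to epoch $e$. It consists of $n$ *blocks* $x_{j1},\dots,x_{jn}$, each with $\Gamma^{30}$ coordinates. Thus $N\le\Gamma^{32}$. We write $x_j$ and $x^{(e)}$ for the parts of $x$ in stage $j$ and in epoch $e$.

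The following random data are chosen independently.

- Each block has a unit vector $\sigma_{ji}$ with independent uniform entries $\pm\Gamma^{-15}$.
- Each stage has an $n\times n$ array of *cells* $\chi_{jil}\in\{0,1\}$. Block $i$ is *stiff* if $\chi_{jil}=1$ for some $l$. The array has the law of independent cells with mean $1/(10n)$, conditioned on there being at most $n/5$ stiff blocks.

By Markov's inequality, the conditioning event has probability at least $1/2$. Define

$$y_{ji}=\langle\sigma_{ji},x_{ji}\rangle,\qquad \omega_{ji}=\max_l\,(3+l/n)\chi_{jil},\qquad t=d\sqrt{1+\|x\|^2}.$$

Let $\bar y_j$ and $\varsigma_j$ be the mean and the standard deviation of $y_{ji}$ for a uniformly chosen $i$. Define $\rho_j>0$, $\Phi_j$ and $b_j$ by

$$\rho_j^2=\min_{\tau\ge t}\Big\{\tau^2+n\sum_i(\omega_{ji}y_{ji}-\tau)_+^2+\frac1n\sum_i(-y_{ji}-\tau)_+^2\Big\}, \tag{7}$$

$$\Phi_j=\frac12\Big(\|x_j\|^2-\sum_iy_{ji}^2\Big)+\frac12\sum_i(\rho_j-y_{ji})_+^2+\frac n2\rho_j^2,$$

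$$b_j=\frac1{s_e}\Big(-\bar y_j+\sqrt{s_e^2+\varsigma_j^2}+\sqrt{s_e^2+\rho_j^2}\Big)-3j'+\frac{2(k-j)t}{s_E}.$$

We denote the minimizer in (7) by $\tau_j$. With $\psi$ from Lemma 3, set $V_0=-20n$ and

$$V_e=\psi\big(2V_{e-1}+8n,\ b_{(e-1)n+1},\dots,b_{en}\big),\qquad W_e=\gamma\|x^{(e)}\|^2+ns_e^2V_e.$$

The function is

$$\varphi=\sum_{j=1}^k\Phi_j+\sum_{e=1}^EW_e+\beta,\qquad \beta=t\sum_{j,i}y_{ji}. \tag{8}$$

### 5.2. The Condition Number

For an increment $h$, let $h^{\mathrm{st}}$ be its part on the stiff blocks. Define the diagonal metric

$$\|h\|_M^2=\|h\|^2+n^2\|h^{\mathrm{st}}\|^2.$$

Let $Y_j=\sum_i(\Delta y_{ji})^2$, and let $Y_j^{\mathrm{st}}$ be the same sum over stiff blocks. Put

$$Q_j=16nY_j^{\mathrm{st}}+Y_j/n+\Gamma d\|h\|^2,\qquad\text{so that}\quad n\sum_jQ_j\le16\|h\|_M^2. \tag{9}$$

**Lemma 7.** *The function $\rho_j$ is convex and differentiable, and $D[\rho_j^2/2]\le Q_j$. For fixed $y$, it is $1$-Lipschitz in $t$. Moreover,*

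$$t\le\tau_j\le\rho_j\le\max\{t,4\|x\|\},\qquad \omega_{ji}y_{ji}\le(1+\tfrac1n)\tau_j,\qquad \sum_i(\rho_j-y_{ji})_+\le3n\rho_j. \tag{10}$$

**Proof.** We drop the index $j$. The square root of the expression in (7) is the Euclidean norm of nonnegative convex functions of $(x,\tau)$. The constraint $\tau\ge t(x)$ is convex. Hence $\rho$ is convex.

At the minimizer, the number

$$\nu=\tau-n\sum_i(\omega_iy_i-\tau)_+-\frac1n\sum_i(-y_i-\tau)_+$$

is nonnegative, and it vanishes unless $\tau=t$. Thus $0\le\nu\le t$. This gives the middle inequality of (10) and $\sum_i(-y_i-\tau)_+\le n\tau$. The last inequality follows from $(\rho-y_i)_+\le\rho+\tau+(-y_i-\tau)_+$. For the upper bound on $\rho$, test (7) at $\max\{t,4\|x\|\}$.

At $x+h$, the value $\tau+\Delta t$ is feasible in (7). Therefore $\Delta(\rho^2/2)$ is at most a linear function of $h$ plus

$$\nu D[t]+\tfrac12(\Delta t)^2+\frac n2\sum_i(\omega_i\Delta y_i-\Delta t)^2+\frac1{2n}\sum_i(\Delta y_i+\Delta t)^2.$$

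By (3), $\frac12(\Delta t)^2+tD[t]=\frac12d^2\|h\|^2$. The display is thus at most $16nY^{\mathrm{st}}+Y/n+(n^2+2)d^2\|h\|^2\le Q$. Since $\rho^2$ is convex, this proves differentiability and the bound on $D[\rho^2/2]$. Finally, $\partial\rho/\partial t=\nu/\rho\in[0,1]$. □

**Lemma 8.** *We have $\frac\gamma2\|h\|_M^2\le D[\varphi]\le1000\|h\|_M^2$. Consequently $\kappa_M\le\kappa$ and $\kappa_I\le\kappa^2$.*

**Proof.** The functions $b_j$ and $V_e$ are convex. The Hessian of $\beta$ has norm at most $3\Gamma d\le\gamma$.

For a stiff block, (10) gives $y_{ji}\le\rho_j$ everywhere. Hence, by (3),

$$D[\Phi_j]\ge\tfrac12(\|h_j\|^2-Y_j)+\tfrac12\sum_{i\text{ stiff}}\big[(\Delta\rho_j-\Delta y_{ji})^2+(\Delta\rho_j)^2\big]\ge\tfrac14\|h_j^{\mathrm{st}}\|^2.$$

It follows that $D[\varphi]\ge\frac\gamma2\|h\|^2+\frac14\|h^{\mathrm{st}}\|^2\ge\frac\gamma2\|h\|_M^2$.

For the upper bound, (3) and Lemma 7 give

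$$D[\Phi_j]\le\tfrac32\|h_j\|^2+n(\Delta\rho_j)^2+3n\rho_jD[\rho_j]+nQ_j\le\tfrac32\|h_j\|^2+4nQ_j.$$

For a stage $j$ in epoch $e$, they also give

$$s_e|\Delta b_j|\le2\sqrt{Y_j/n}+\sqrt{2Q_j}+2\Gamma d\|h\|\le6\sqrt{Q_j},$$

$$s_e^2D[b_j]\le\frac{Y_j}{2n}+Q_j+\Gamma d\|h\|^2\le2Q_j.$$

Let $q_e$ be the sum of $Q_j/s_e^2$ over epoch $e$. By Lemma 3 and (3),

$$(\Delta V_e)^2\le4(\Delta V_{e-1})^2+36q_e,\qquad D[V_e]\le2(\Delta V_{e-1})^2+2D[V_{e-1}]+20q_e.$$

Thus $U_e=(\Delta V_e)^2+D[V_e]$ satisfies $U_0=0$ and $U_e\le6U_{e-1}+56q_e$. Since $s_e^2=s_{e-1}^2/900$, we get $\sum_es_e^2U_e\le57\sum_jQ_j$. By (9),

$$D[\varphi]\le2\|h\|^2+61n\sum_jQ_j\le1000\|h\|_M^2.$$

So $\nabla\varphi$ has constants $(\gamma,2000)$ in the metric $M$. Hence $\kappa_M\le3.2\cdot10^6n^2\le\kappa$ and $\kappa_I\le(1+n^2)\kappa_M\le\kappa^2$. □

### 5.3. Blocked Stages

We call stage $j$ *blocked* at $x$ if $y_{ji}\le\rho_j$ for at least $n/2$ indices $i$. We call it *silent* at $x$ if $|y_{ji}|<t/4$ for all $i$. A silent stage has $\rho_j=t$ near $x$, and it is blocked.

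If stage $j$ in epoch $e$ is blocked, Cantelli's inequality gives $\bar y_j-\varsigma_j\le\rho_j$. With $o_j=2(k-j)t/s_E$, we obtain

$$b_j\ge-3j'+o_j,\qquad V_e\ge-3n-\tfrac12+o_j. \tag{11}$$

**Lemma 9.** *Suppose that stage $j$ is blocked at $x$ and all later stages are silent. Then, near $x$, the function $\varphi$ is determined by the functions $y_{li}$ and $\rho_l$ with $l\le j$.*

**Proof.** For a silent stage $l$, we have near $x$

$$\Phi_l+t\sum_iy_{li}=\tfrac12\|x_l\|^2+nt^2,$$

which involves no random data. For $l>j$ we also have $b_l<2-3l'+o_j$. If $l$ lies in the epoch $e$ of $j$, then $b_l<b_j-1$ by (11), and Lemma 3 lets us delete $b_l$.

In epoch $e+1$, the first argument of $\psi$ is at least $2n-1+o_j$, and all the others are below $-1+o_j$. They can be deleted. Then $V_{e+1}=2V_e+8n-\frac12$ again satisfies the lower bound in (11). Induction covers the remaining epochs. □

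**Lemma 10.** *If some stage is blocked at $x$, then $\operatorname{gap}(x)>\varepsilon\operatorname{gap}(0)$.*

**Proof.** Averaging $b_j$ over epoch $e$ gives $V_e\ge-\|x^{(e)}\|/(ns_e)-3n$. Hence, at every point,

$$W_e\ge\gamma\|x^{(e)}\|^2-s_e\|x^{(e)}\|-3n^2s_e^2\ge-403n^2s_e^2. \tag{12}$$

At the origin all $b_j\le0$, so $V_e\le8n(2^{e-1}-1)$ and $\varphi(0)\le n^2s_1^2$.

We have $\Phi_j\ge0$ and $|\beta|\le\Gamma d\|x\|(1+\|x\|)$. With the first inequality of (12), these show that $\varphi(x)>\varphi(0)$ whenever $\|x\|>\Gamma^2$. We may therefore assume $\|x\|\le\Gamma^2$, and the minimizer lies in the same ball. On the ball of radius $2\Gamma^2$ we have $t\le3\Gamma^{-8}$ and $|\beta|\le6\Gamma^{-5}$. It follows from (12) that

$$\operatorname{gap}(0)\le405n^2s_1^2. \tag{13}$$

By (11), there is a first epoch $e$ with $V_e(x)\ge-12n$. Define $x'$ by leaving the earlier epochs unchanged. In each epoch $l\ge e$, put $x'_{ji}=0$ on stiff blocks and $x'_{ji}=40ns_l\sigma_{ji}$ on the others. Then $\|x'\|\le2\Gamma^2$.

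The terms belonging to earlier epochs change only through $t$. By Lemma 7, each $\Phi_j$ is $\Gamma^3$-Lipschitz in $t$ here, and each $b_j$ is $3\Gamma$-Lipschitz. Since $2^E\le\Gamma$, each $V_l$ is $3\Gamma^2$-Lipschitz. The total change of these terms is $O(\Gamma^{-4})$, and $2V_{e-1}(x')+8n\le-16n+1$.

Now consider a stage $j$ in an epoch $l\ge e$. At $x'$ we have $\rho_j=t$ and $\Phi_j\le nt^2$. At least $4/5$ of its blocks are not stiff, so $\bar y_j-\varsigma_j\ge16ns_l$ and $b_j\le-16n$. By induction on $l\ge e$,

$$V_l(x')\le-16n+1,\qquad W_l(x')\le(-15n^2+n)s_l^2.$$

At $x$, we use $W_e(x)\ge-12n^2s_e^2$, and (12) for the later epochs. Since $n^2s_E^2\ge\Gamma^{-2}$,

$$\operatorname{gap}(x)\ge\varphi(x)-\varphi(x')\ge\Big(3-\frac1n-\frac{403}{899}\Big)n^2s_e^2-O(\Gamma^{-4})\ge2n^2s_E^2.$$

Together with (13), this gives $\operatorname{gap}(x)/\operatorname{gap}(0)>900^{-E}\ge\varepsilon$. □

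### 5.4. Proof of Theorem 3

By averaging, it suffices to treat a deterministic method and the random function (8). We count the output as a last query and allow $T\le kn/2000$ queries. This bound is of order $\kappa\ln(1/\varepsilon)$.

We simulate the oracle while revealing the random data gradually. The simulation has a current stage $J$, initially $1$. All data of earlier stages, the vectors $\sigma_{Ji}$, and some cells of stage $J$ are known.

Given a query $x$, assign to cell $(i,l)$ of stage $J$ the *height* $(3+l/n)y_{Ji}$. Reveal the unknown cells of positive height in nonincreasing order of height, until a $1$ appears or none remain. If a $1$ appears at height $\lambda$, also reveal all cells of height at least $\lambda/(1+1/n)$. We call this a *sweep*.

*What a sweep determines.* If a $1$ appears, then $\lambda\le(1+1/n)\tau_J$ by (10). In either case, every cell still unknown has height less than $\tau_J$. Setting the unknown cells to zero therefore does not change the expression in (7) near $(x,\tau_J)$. By convexity, the revealed data determine $\rho_J$ near $x$. Moreover, if $y_{Ji}>\rho_J$, then all $n$ cells of block $i$ have height greater than $\tau_J$, so they are known.

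*The simulated answer.* If at most $n^2/2$ cells of stage $J$ are known after the sweep, that stage is therefore blocked. We answer by the formula of Lemma 9, as if all later stages were silent.

Otherwise we declare stage $J$ *passed* and reveal all its cells. If $J=k$, the simulation ends. If $J<k$, we reveal the vectors of stage $J+1$ and make it current. We then answer by Lemma 9, as if the new current stage and all later ones were silent.

*Agreement with the true oracle.* Call a query *lucky* if some stage after the current one is not silent when the query is made. Before the first lucky query, the simulated answers are the true ones. Each simulated query is independent of the unrevealed vectors $\sigma_{ji}$. By Hoeffding's inequality and $t\ge d\|x\|$, a lucky query occurs with probability at most

$$2Tkn\exp(-\Gamma^{30}d^2/32)\le\tfrac16.$$

*Time spent in a stage.* When a stage becomes current, its array is independent of the simulated history. Suppose first that the array has the unconditioned law. The first part of a sweep reveals at most $10n$ cells in expectation.

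The second part reveals cells whose heights lie in an interval of length $\lambda/(n+1)$. If block $i$ has such a cell, this length is at most $4y_{Ji}/n$, while the heights in the block are spaced by $y_{Ji}/n$. So the second part reveals at most five cells per block, and a sweep reveals at most $15n$ cells in expectation.

Call a stage *fast* if it is passed within $n/200$ sweeps. By Markov's inequality, this has probability at most $0.15$ under the unconditioned law. Under the actual law the probability is at most $0.3$.

To pass all $k$ stages with $T\le kn/2000$ queries, at least $0.9k$ stages must be fast. By Markov's inequality again, this has probability at most $1/3$.

Hence, with probability at least $1/2$, no query is lucky and some stage is blocked at the output. Lemmas 8 and 10 complete the proof. □

**Remark 3.** The construction leads to three observations.

1. If the stiff blocks are known, Lemma 1(ii) solves the same problems in $O(\sqrt\kappa\ln(1/\varepsilon))$ steps. The loss is due entirely to the unknown metric.
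2. For $\varepsilon\le1/\kappa$ and fixed $\delta$, Theorem 2 solves them with $O(\kappa\ln(1/\varepsilon)\ln\ln\kappa)$ evaluations. The two bounds then differ only by the factor $\ln\ln\kappa$.
3. The simulation determines $\varphi$ in a neighborhood of each query. The lower bound therefore persists if the oracle also returns every higher derivative that exists there.

## 6. Conclusions

For strongly monotone, Lipschitz potential equilibrium problems, we determined up to logarithmic factors how much inertia can achieve when the best coordinate stepsizes are unknown. With an affine operator, the complexity remains $\tilde O(\sqrt{\kappa^*})$. With a nonlinear operator in high dimension, it is of order $\kappa^*$, the rate of a method without inertia that knows the metric.

Two cases remain open. For nonlinear operators without a potential, our bounds leave the exponent of $\kappa^*$ between $1$ and $2$. We also do not know whether the upper bounds extend from strong monotonicity to strong pseudomonotonicity.
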